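\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{Schr\"odinger's system for a pair of adjoint free-boundary problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Cruzeiro, Oliveira and Zambrini attached to two costs a forward and a backward problem of optimal control with stopping, as a version of Schr\"odinger's problem on random time intervals. We solve a marginal problem for this pair, when the potential is time independent, locally Lipschitz and bounded below. For costs in a Borel class that contains theirs, the two value functions define one Markovian Bernstein process. It is born in the backward stopping region, dies in the forward one, and obeys Born's formula at all times. Two probability measures on $\R^n$ are the laws of its places of birth and death, for some such costs, if and only if they charge no polar set. The costs are then unique up to a constant. The process is optimal for both problems up to the two optimal stopping times, and the rest of its life costs at most $\hbar$ in each direction. As $\hbar\to0$, every limit of its endpoint law solves the optimal transport problem with free duration, provided that this problem has finite value.

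\vspace{2mm}
\noindent
{\bf AMS (2020) Subject Classifications.} Primary 60J45, 60G40; secondary 93E20, 49Q22, 35R35.
\end{abstract}

\section{Introduction}

In 1931--32 Schr\"odinger \cite{Sch} asked for the most likely evolution of a cloud of Brownian particles whose distributions $\mu$ and $\nu$ are observed at two fixed instants. He reduced the question to a nonlinear system for positive solutions $\eta,\eta^*$ of two adjoint heat equations, and Bernstein \cite{Ber} isolated the two-sided Markov property of the resulting processes. The unique solvability of this system is the theorem of Fortet \cite{For}, Beurling \cite{Beu} and Jamison \cite{Jam}. Much of the later theory rests on it, from Euclidean quantum mechanics, where $\rho=\eta\eta^*$ stands for Born's formula (Zambrini \cite{Zam}), to the entropic approximation of optimal transport (Mikami \cite{Mik}, L\'eonard \cite{Leo}).

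Cruzeiro, Oliveira and Zambrini \cite{COZ} proposed to release the two instants. Given two costs $S$ and $S^*$, they minimize a forward and a backward action over drifts and stopping times, so that the heat equations become two adjoint free-boundary problems. Two questions then arise. The first is which process has the two optimal drifts: already in the example of \cite{COZ}, the product $\eta\eta^*$ is not conserved by the optimal flow. The second is Schr\"odinger's own question, in which the data are $\mu$ and $\nu$ and the costs are the unknowns.

The purpose of this paper is to answer both, for a time-independent, locally Lipschitz potential that is bounded below. The process has a random birth and a random death, which occur where $\eta^*$ and $\eta$ fail to solve the heat equations. Our main result, Theorem \ref{main}, is the analogue of the Fortet--Beurling--Jamison theorem for this process. The laws of its places of birth and death can be prescribed if and only if they charge no polar set, and they determine the costs up to a constant, within the class of Definition \ref{adm}. No density, moment or entropy condition is needed, and in dimension one there is no condition at all. The marginals are prescribed at birth and death, which in general are not the optimal stopping times; Theorem \ref{control} computes the difference in action exactly. The costs we obtain are Borel functions, and we claim no regularity of the free boundaries.

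The closest earlier works release one end time only. Ghoussoub, Kim and Palmer \cite{GKP} study deterministic transport with a free end time. Dweik, Ghoussoub, Kim and Palmer \cite{DGKP} treat the stochastic case, and obtain an optimal terminal cost for bounded drifts or subquadratic Lagrangians. Without drift one meets the embedding of Root \cite{Root}, constructed for targets charging no semipolar set by Gassiat, Oberhauser and Zou \cite{GOZ}. Bridges with losses are studied by Chen, Georgiou and Pavon \cite{CGP} and by Eldesoukey, Movilla Miangolarra and Georgiou \cite{EMG}, who start from a given killing rate and have no free boundary. All these problems have a convex variational formulation. We know of none for the system considered here. Uniqueness comes instead from Kato's inequality, used once in each direction of time, and compactness comes from monotonicity in time.

The paper is organized as follows. Section 2 recalls the construction of processes with random birth and death and collects some potential theory. Section 3 relates these processes to the two control problems and states the main theorem. Existence is proved in Section 4 and uniqueness in Section 5. Section 6 identifies the limit $\hbar\to0$ with a transport problem of free duration, of which Monge's problem is a special case. Section 7 contains two one-dimensional examples.

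\section{Bernstein processes with random birth and death}

Let $n\geq1$, $\hbar>0$ and $I=[0,T]$. The following assumption is in force throughout.

\begin{assumption}
The potential $V:\R^n\to\R$ is locally Lipschitz and bounded below.
\end{assumption}

Let $H=-\frac{\hbar^2}{2}\Delta+V$, and let $h(\theta,x,y)$ be the kernel of $K_\theta=e^{-\theta H/\hbar}$. For $\theta>0$ it is positive, continuous, symmetric in $(x,y)$, and bounded by $e^{C\theta}$ times the Gaussian kernel of variance $\hbar\theta$. We put $h=0$ for $\theta\leq0$. We write $W_{t,x}$ for the law, and the expectation, of a Brownian motion $X$ of variance $\hbar$ with $X_t=x$, and we set
$$e_u=\exp\Big(-\frac1\hbar\int_t^uV(X_s)\,ds\Big).$$

A Borel subset of $\R^n$ is polar if Brownian motion almost surely misses it at positive times. For $n=1$ only the empty set is polar. ``Quasi-everywhere'' (q.e.) means outside a polar set. The kernel $\gamma(x,y)=\int_0^Th(\theta,x,y)\,d\theta$ has the singularity of the Newtonian kernel, so two classical facts apply to any finite measure $m$ (Port and Stone \cite{PS}):
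\begin{itemize}
\item[(P1)] $\gamma m(x)=\int\gamma(x,y)\,m(dy)$ is finite q.e.;
\item[(P2)] if $m$ is carried by a polar set, then for $m$-a.e.\ $x$ we have $\int_0^\delta\!\int h(\theta,x,y)\,m(dy)\,d\theta=\infty$ for all $\delta>0$.
\end{itemize}

For measures $\lambda,\lambda^*$ on $I\times\R^n$ define the potentials
\begin{align*}
\eta(t,x)=G\lambda(t,x)&=\int h(u-t,x,y)\,\lambda(du,dy),&&t<T,\\
\eta^*(t,y)=G^*\lambda^*(t,y)&=\int h(t-s,x,y)\,\lambda^*(ds,dx),&&t>0.
\end{align*}
By the Chapman--Kolmogorov equation, for $t<u<T$,
\begin{equation}\label{exc}
K_{u-t}[\eta(u,\cdot)](x)=G(\one_{(u,T]}\lambda)(t,x)\ \uparrow\ \eta(t,x)\quad\text{as }u\downarrow t.
\end{equation}
In particular, an inequality between potentials that holds almost everywhere holds everywhere.

Let $Q^{s,x}_{u,y}$ be the bridge of $H$ from $(s,x)$ to $(u,y)$, that is, the Brownian bridge weighted by $\exp(-\hbar^{-1}\int_s^uV)$ and normalized. On continuous paths $Z$ defined on an interval $[\zeta^*,\zeta]\subset I$, consider the measure
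\begin{equation}\label{P}
P=\iint_{s<u}\lambda^*(ds,dx)\,h(u-s,x,y)\,\lambda(du,dy)\;Q^{s,x}_{u,y}.
\end{equation}
This is an instance of the construction of Kuznetsov \cite{Kuz}. For $0<t_1<\dots<t_r<T$, on the event $\{\zeta^*<t_1,\ t_r<\zeta\}$, the vector $(Z_{t_1},\dots,Z_{t_r})$ has density
$$
\eta^*(t_1,x_1)\prod_{i=1}^{r-1}h(t_{i+1}-t_i,x_i,x_{i+1})\;\eta(t_r,x_r).
$$
Hence, during its life, $Z$ is a Markov process with the Bernstein transition of $H$, and its density at each time $t\in(0,T)$ is $\eta\eta^*$. Given $Z_t=x$, its past and future are independent. The future has law
$$
P_{t,x}=\frac1{\eta(t,x)}\int h(u-t,x,y)\,\lambda(du,dy)\,Q^{t,x}_{u,y},
$$
and the past has the symmetric law $P^*_{t,x}$. The place of birth $Z_{\zeta^*}$ and the place of death $Z_\zeta$ have laws $\mu$ and $\nu$ exactly when
\begin{equation}\label{system}
\int_{s\in I}\eta(s,x)\,\lambda^*(ds,dx)=\mu(dx),\qquad
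\int_{u\in I}\eta^*(u,y)\,\lambda(du,dy)=\nu(dy).
\end{equation}
If $\lambda^*$ is carried by $\{s=0\}$ and $\lambda$ by $\{u=T\}$, this is Schr\"odinger's original system.

We shall use measures of the form
\begin{equation}\label{form}
\lambda(du,dy)=k(u,y)\,du\,m(dy)+\delta_T(du)\,g(y)\,dy,
\end{equation}
with $k,g\geq0$ Borel and $m$ finite, and we then put $\eta(T,\cdot)=g$. We call $\lambda$ \emph{regular} if $m$ charges no polar set. In that case there are a continuous increasing additive functional $A$ of $X$ and a polar set $\cal N$ such that
\begin{equation}\label{revuz}
W_{t,x}\Big[\int_t^Te_u\,\varphi(u,X_u)\,dA_u\Big]=G(\varphi\,du\,m)(t,x)
\end{equation}
for all $x\notin\cal N$ and Borel $\varphi\geq0$. For $V=0$ this is the Revuz correspondence (Fukushima, Oshima and Takeda \cite[Section 5.1]{FOT}), and Duhamel's formula inserts the factor $e_u$. When several regular measures occur, we use one $m$ and one $\cal N$ for all of them.

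\begin{lemma}\label{mart}
Let $\lambda$ be regular, $t<T$, $x\notin\cal N$ and $\eta(t,x)<\infty$. Then
$$M_u=e_u\,\eta(u,X_u)+\int_t^ue_s\,k(s,X_s)\,dA_s,\qquad t\leq u\leq T,$$
is a continuous $W_{t,x}$-martingale. If moreover $\eta(t,x)>0$, then for measurable $\Phi\geq0$
\begin{equation}\label{doob}
\eta(t,x)\int\Phi\,dP_{t,x}=W_{t,x}\Big[\int_t^T\Phi(X|_{[t,u]})\,e_uk\,dA_u+\Phi(X|_{[t,T]})\,e_Tg(X_T)\Big].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{revuz} and the strong Markov property, $M_\tau$ is the conditional expectation of $M_T$ at every stopping time $\tau$. The process $M$ is optional. By the section theorem it is indistinguishable from a martingale of the Brownian filtration, which is continuous. Both sides of \eqref{doob} give the path up to time $u$, on $\{u<\zeta\}$, the density $e_u\eta(u,X_u)$ with respect to $W_{t,x}$. This determines them.
\end{proof}

The next lemma is a form of the inequality of Kato \cite{Kato} in which we keep the remainder.

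\begin{lemma}\label{kato}
Let $\lambda_1,\lambda_2$ be regular, $O=\{\eta_2>\eta_1\}\subset I\times\R^n$, and
$$D=G(\one_O\lambda_2)-G(\one_O\lambda_1)-(\eta_2-\eta_1)^+.$$
Let $t<T$, $x\notin\cal N$ and $\eta_2(t,x)<\infty$.
\begin{itemize}
\item[1)] If $\eta_1(t,x)<\infty$, then $D(t,x)=\frac12W_{t,x}[\ell_T]\geq0$, where $\ell$ is the local time at $0$ of $Y_u=e_u(\eta_2-\eta_1)(u,X_u)$.
\item[2)] If $\eta_1,\eta_2$ are finite on $(0,T)\times{\cal N}^c$, then $D(t,x)\geq K_{u-t}[D(u,\cdot)](x)\geq0$ for $t<u<T$.
\end{itemize}
\end{lemma}

\begin{proof}
By Tanaka's formula,
$$
Y_t^++\tfrac12\ell_T=Y_T^++\int_t^T\one_{\{Y>0\}}e_u(k_2-k_1)\,dA_u-\int_t^T\one_{\{Y>0\}}\,d(M_2-M_1).
$$
Localize the last integral and take expectations. Since $Y^+\leq M_2$, the localization can be removed, and \eqref{revuz} gives 1).

If $\eta_1(t,x)<\infty$, then 2) follows from 1) and the Markov property, because $K_{u-t}[D(u,\cdot)](x)=\frac12W_{t,x}[\ell_T-\ell_u]$. Otherwise $t=0$ and $(\eta_2-\eta_1)^+(0,x)=0$. For $0<\delta<u$, the case already proved and \eqref{exc} give
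$$
G(\one_O\one_{(\delta,T]}\lambda_1)(0,x)+K_u[D(u,\cdot)](x)\leq G(\one_O\lambda_2)(0,x).
$$
Letting $\delta\downarrow0$ finishes the proof.
\end{proof}

\begin{lemma}\label{terminal}
Let $\lambda$ be any measure on $I\times\R^n$ whose potential $\eta$ is finite almost everywhere and nonincreasing in $t$. Put $g=\lim_{t\uparrow T}\eta(t,\cdot)$. Then $\lambda(\{T\}\times dy)=g(y)\,dy$.
\end{lemma}

\begin{proof}
Call $\kappa$ the measure on the left. By \eqref{exc}, $\eta(t,\cdot)$ is locally integrable for $t>0$. For continuous $\varphi\geq0$ with compact support, $\int K_{T-t}\varphi\,d\kappa\leq\int\varphi\,\eta(t,\cdot)\,dy$. Letting $t\uparrow T$, Fatou's lemma gives $\kappa\leq g\,dy$.

Now take $(t,x)$ with $\eta(t,x)<\infty$. By \eqref{exc}, $K_{u-t}g(x)\leq G(\one_{(u,T]}\lambda)(t,x)$. Letting $u\uparrow T$ gives $K_{T-t}g(x)\leq\int h(T-t,x,y)\,\kappa(dy)<\infty$. As $h>0$, the two measures are equal.
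\end{proof}

\section{The adjoint optimal control problems}

The forward problem of \cite{COZ} is to minimize
\begin{equation}\label{J}
E_{t,x}\Big[\int_t^\tau\Big(\tfrac12|b_u|^2+V(Z_u)\Big)du+S(Z_\tau)\Big],\qquad dZ_u=b_u\,du+\hbar^{1/2}dB_u,
\end{equation}
over drifts $b$ and stopping times $t\leq\tau\leq T$, where $B$ is a standard Brownian motion. The backward problem is its image under $t\mapsto T-t$, with a cost $S^*$. Let $U,U^*$ be the value functions, and put $g=e^{-S/\hbar}$, $g^*=e^{-S^*/\hbar}$. The equations obtained in \cite[Section 5]{COZ} for $\eta=e^{-U/\hbar}$ and $\eta^*=e^{-U^*/\hbar}$ are
\begin{equation}\label{obstacle}
\begin{cases}\min\{(-\hbar\partial_t+H)\eta,\ \eta-g\}=0\\ \eta(T,\cdot)=g\end{cases}
\qquad
\begin{cases}\min\{(\hbar\partial_t+H)\eta^*,\ \eta^*-g^*\}=0\\ \eta^*(0,\cdot)=g^*.\end{cases}
\end{equation}
General marginals require discontinuous costs, so we read \eqref{obstacle} in the sense of measures.

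\begin{defi}\label{adm}
A Borel function $S:\R^n\to[-\infty,\infty]$ is an admissible cost if there is a measure $\lambda$ of the form \eqref{form}, with $g=e^{-S/\hbar}$ and $k$ nondecreasing in time, whose potential $\eta$ satisfies:
\begin{itemize}
\item[(a)] for every $y$, $\eta(t,y)$ is nonincreasing in $t$ and tends to $g(y)$ as $t\uparrow T$;
\item[(b)] for q.e.\ $y$, $\eta(t,y)<\infty$ for all $t>0$;
\item[(c)] $\eta=g<\infty$ almost everywhere with respect to $k\,du\,m$.
\end{itemize}
For an admissible backward cost $S^*$, we denote by $\lambda^*,k^*,\eta^*$ the images of the corresponding objects under $t\mapsto T-t$.
\end{defi}

Theorem \ref{control} below shows that $S$ determines $\eta$, and hence $\lambda$. The stopping regions are ${\cal S}=\{\eta=g\}$ and ${\cal S}^*=\{\eta^*=g^*\}$. By (c), the process \eqref{P} is born in ${\cal S}^*$ and dies in $\cal S$. Conditions (a) and (c) say that the energy $\partial_tU$ is nonnegative and vanishes where the process dies before time $T$, as in the classical transversality condition. Since $k$ is nondecreasing,
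\begin{equation}\label{late}
\lambda([T-\delta,T]\times E)\geq\frac\delta T\,\lambda(I\times E),\qquad 0<\delta\leq T.
\end{equation}
In particular $\eta>0$ on $[0,T)\times\R^n$ when $\lambda\neq0$.

\begin{lemma}\label{polar}
The measure $\lambda$ of an admissible cost is regular.
\end{lemma}

\begin{proof}
Restrict $m$ to the set of $y$ such that $k(t,y)>0$ for some $t<T$. Suppose that it still charges a polar set. Then there are $t_0<T$, $\delta>0$ and a polar set of positive measure on which $k(t_0,\cdot)\geq\delta$. By (P2), $\eta(t,y)=\infty$ for $t_0\leq t<T$ and $m$-a.e.\ $y$ in this set. This contradicts (c).
\end{proof}

The costs considered in \cite{COZ} belong to our class.

\begin{prop}\label{lip}
If $V$ and $S$ are Lipschitz, then $S$ is admissible, and $\log\eta$ is continuous and Lipschitz in $x$.
\end{prop}

\begin{proof}
Let $\bar\eta(t,x)=\sup_\tau W_{t,x}[e_\tau g(X_\tau)]$. This function is continuous, nonincreasing in $t$, bounded by $Ce^{C|x|}$ and equal to $g$ at time $T$. Translating the paths shows that $\log\bar\eta$ is Lipschitz in $x$.

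We use the classical penalization (Krylov \cite{Kry}, Bensoussan and Lions \cite{BL}). Let $\eta_j$ be the value when one may stop only with an intensity at most $j$, and receives nothing if one has not stopped before $T$. Then $\eta_j$ is continuous and nonincreasing in $t$, $\eta_j\uparrow\bar\eta$ for $t<T$, and
$$\eta_j=G\lambda_j,\qquad\lambda_j=j(g-\eta_j)^+\,du\,dy.$$
The density of $\lambda_j$ is nondecreasing in time. We have $\int h(u+1,x,y)\,d\lambda_j=K_1[\eta_j(0,\cdot)](x)\leq Ce^{C|x|}$, while $h(u+1,x,y)\geq C^{-1}e^{-C|x|}$ for $|x-y|\leq1$. So $\lambda_j(I\times B(x,1))\leq Ce^{C|x|}$.

Let $\lambda$ be a vague limit point. Testing against compactly supported functions gives $G\lambda=\bar\eta$ almost everywhere, hence everywhere by \eqref{exc} and continuity. On $[0,T)$ the measure $\lambda$ is nondecreasing in time, so it has the form $k\,du\,m$ with $k$ nondecreasing. Lemma \ref{terminal} identifies its part at time $T$. Finally, on a compact subset of $\{\bar\eta>g\}$ we have $\eta_j>g$ for large $j$, by Dini's theorem. This gives (c).
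\end{proof}

For Borel costs we use the weak formulation of \eqref{J}. A control is a stopping time $\tau$ together with a probability law for the path up to $\tau$, having a density $L_\tau$ with respect to $W_{t,x}$. Its action is the expectation, under this law, of
\begin{equation}\label{action}
\hbar\log L_\tau+\int_t^\tau V(X_u)\,du+S(X_\tau).
\end{equation}
For a bounded drift this equals \eqref{J}, by Girsanov's theorem.

\begin{teo}\label{control}
Let $S$ be admissible, with $\lambda\neq0$. For $0<t<T$ and q.e.\ $x$:
\begin{itemize}
\item[1)] The minimal action is $U(t,x)=-\hbar\log\eta(t,x)$. Under $P_{t,x}$, the time $\hat\tau=\inf\{u\geq t:(u,Z_u)\in{\cal S}\}$ satisfies $\hat\tau\leq\zeta$, and $Z$ stopped at $\hat\tau$ is optimal.
\item[2)] On $\{u<\zeta\}$, the law $P_{t,x}$ has density $L_ue^{-\Lambda_u}$, where $L$ is a local martingale and $\Lambda$ increases only in $\cal S$. That is, $Z$ follows the control $L$ and is killed at rate $d\Lambda$. The expectation of \eqref{action} at time $\zeta$ is
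$$U(t,x)+\hbar\,P_{t,x}(\zeta<T).$$
\item[3)] If $V$ and $S$ are Lipschitz, the forward drift of $Z$ is $-\nabla U$ during all of its life.
\end{itemize}
The symmetric statements hold for $S^*$ and $P^*_{t,x}$, with backward drift $\nabla U^*$.
\end{teo}

\begin{proof}
{\bf (i) Optimality.} By Lemma \ref{mart} and $g\leq\eta$, we have $W_{t,x}[e_\tau g(X_\tau)]\leq\eta(t,x)$. The quantity \eqref{action} is $-\hbar\log(e_\tau g(X_\tau)/L_\tau)$. By Jensen's inequality its expectation is well defined and at least $-\hbar\log\eta(t,x)$.

For $u<T$, the point $(u,y)$ is in $\cal S$ if and only if $\eta(u,y)=\eta(u+\delta,y)$ for all rational $\delta\in(0,T-u)$. Each process $\eta(u+\delta,X_u)$ is continuous, by Lemma \ref{mart} applied at $(t+\delta,x)$. Hence $(\hat\tau,X_{\hat\tau})\in\cal S$. By (c) and \eqref{revuz}, the measure $k\,dA$ is carried by the times spent in $\cal S$. So \eqref{doob} shows that $\hat\tau\leq\zeta$, and that the path up to $\hat\tau$ has density $e_{\hat\tau}g(X_{\hat\tau})/\eta(t,x)$. For this control, \eqref{action} is the constant $-\hbar\log\eta(t,x)$.

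{\bf (ii) The action up to death.} Put
$$\Lambda_u=\int_t^u\frac k\eta\,dA,\qquad L_u=\frac{e_u\,\eta(u,X_u)\,e^{\Lambda_u}}{\eta(t,x)}.$$
Then $dL=e^\Lambda dM/\eta(t,x)$ on $[t,T)$. Since $\eta=g$ at death, \eqref{action} at time $\zeta$ equals $U(t,x)+\hbar\Lambda_\zeta$. By \eqref{doob}, Fubini's theorem and the Markov property,
$$
\eta(t,x)\int\Lambda_\zeta\,dP_{t,x}=W_{t,x}\Big[\int_t^Te_u\eta\,d\Lambda_u\Big]=W_{t,x}\Big[\int_t^Te_uk\,dA_u\Big].
$$
The last term is $\eta(t,x)P_{t,x}(\zeta<T)$.

{\bf (iii) The drift.} Mollify $\eta$ in $(t,x)$ and apply It\^o's formula locally. The gradients converge boundedly almost everywhere, and the finite variation parts are monotone up to a bounded drift. In the limit, $dM=e_u\nabla\eta\cdot dX$. So $dL=L\,\nabla\log\eta\cdot dX$, and Girsanov's theorem gives the drift $\hbar\nabla\log\eta$.
\end{proof}

We can now state the main result.

\begin{teo}\label{main}
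Let $\mu$ and $\nu$ be probability measures on $\R^n$. There are admissible costs $S^*,S$ solving the system \eqref{system} if and only if neither $\mu$ nor $\nu$ charges a polar set. The pair is unique up to replacing it by $(S^*-C,S+C)$ with $C\in\R$. In particular, the law $P$ of the Bernstein process is unique.
\end{teo}

The condition is necessary by Lemma \ref{polar}. The remaining assertions are proved in the next two sections, where $\mu$ and $\nu$ charge no polar set.

\section{Existence of a solution}

The kernel $h(u-s,x,y)$ vanishes for $u\leq s$ and is singular near $u=s$. Monotonicity in time allows us to compare its averages with two fixed kernels,
$$
\gamma_-=\frac19\min_{T/3\leq\theta\leq T}h(\theta,\cdot,\cdot),\qquad
\gamma_+=\frac6T\,\gamma+\max_{T/3\leq\theta\leq T}h(\theta,\cdot,\cdot).
$$
The first is continuous and positive, and $\gamma_+\nu$ is finite q.e.\ by (P1).

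\begin{lemma}\label{kernel}
Let $\lambda=w(y)\,\vartheta_y(du)\,\nu(dy)$, where each $\vartheta_y$ is a probability on $I$ with a nondecreasing density on $[0,T)$ and possibly an atom at $T$. Let $\lambda^*=w^*(x)\,\vartheta^*_x(ds)\,\mu(dx)$ have the reflected property. Then the image $\pi$ of $P$ under $(Z_{\zeta^*},Z_\zeta)$ satisfies
$$
\gamma_-(x,y)\,w^*(x)\,w(y)\leq\frac{d\pi}{d(\mu\otimes\nu)}(x,y)\leq\gamma_+(x,y)\,w^*(x)\,w(y).
$$
For $\delta<T/3$, paths with $\zeta-\zeta^*\leq\delta$ contribute at most $\frac6Tw^*(x)w(y)\int_0^\delta h(\theta,x,y)\,d\theta$ to this density.
\end{lemma}

\begin{proof}
The density is $w^*w\iint h(u-s,x,y)\,\vartheta_x^*(ds)\,\vartheta_y(du)$. The set $\{s\leq T/3,\ u\geq2T/3\}$ has mass between $1/9$ and $1$, and $u-s\geq T/3$ on it. Outside it, one of the two measures has a density bounded by $3/T$, and we integrate first in that variable.
\end{proof}

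\begin{proof}[Proof of existence in Theorem \ref{main}]
Let ${\cal N}_0$ be the polar set on which $\gamma(\mu+\nu)=\infty$. It is negligible for $\mu$ and $\nu$. We proceed in five steps.

\medskip
{\bf (i) A penalized system.} We bound the densities and allow a small mass to remain unmatched, as in the matching model of Choo and Siow \cite{CS}. Fix $j\geq1$ and put $\varepsilon=2/(jT)$. Consider the pairs
$$(k,k^*)\in L^\infty(du\,\nu)\times L^\infty(ds\,\mu),\qquad 0\leq k,k^*\leq j.$$
They form a convex set which is compact and metrizable for the weak* topology. Let $\eta=G(k\,du\,\nu)$ and $\eta^*=G^*(k^*ds\,\mu)$. For $y\notin{\cal N}_0$, the values $\eta(u,y)$ and $\eta^*(u,y)$ are bounded by $j\gamma(\mu+\nu)(y)$, and they are weak* continuous functions of $(k,k^*)$. Define
\begin{equation}\label{logit}
k'(u,y)=\frac{j}{1+\exp(j^2\eta(u,y)-q(y))},
\end{equation}
where $q(y)\in\R$ is determined by
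\begin{equation}\label{norm}
\int_0^T(\eta^*(u,y)+\varepsilon)\,k'(u,y)\,du=1.
\end{equation}
As a function of $q(y)$, the left side increases strictly from $0$ to a limit which is at least $2$. So $q(y)$ exists, is unique and, by dominated convergence, depends continuously on $(k,k^*)$. Define $k^{*\prime}$ symmetrically. Weak* convergence of $(k,k^*)$ implies bounded almost everywhere convergence of $(k',k^{*\prime})$. The Schauder--Tychonoff theorem gives a fixed point $(\tilde k_j,\tilde k_j^*)$, with potentials $\tilde\eta_j,\tilde\eta_j^*$. We take the versions defined by \eqref{logit}.

For $\delta>0$, the function $\tilde\eta_j(t+\delta,x)$ is the potential of $\tilde k_j(u+\delta,y)\,du\,\nu$, both being extended by zero after time $T-\delta$. Where it exceeds $\tilde\eta_j$, the shifted density is at most $\tilde k_j$, by \eqref{logit}. Lemma \ref{kato} gives $\tilde\eta_j(t+\delta,\cdot)\leq\tilde\eta_j(t,\cdot)$ q.e., hence everywhere. So $\tilde\eta_j$ is nonincreasing in time and $\tilde k_j$ is nondecreasing. Symmetrically, $\tilde k_j^*$ is nonincreasing.

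\medskip
{\bf (ii) Normalization and bounds.} Put $\tilde w_j=\int_0^T\tilde k_j\,du$ and $\tilde w_j^*=\int_0^T\tilde k_j^*\,ds$, and let $\pi_j$ be the endpoint measure. By \eqref{norm}, its marginals are $(1-\varepsilon\tilde w_j^*)\mu$ and $(1-\varepsilon\tilde w_j)\nu$. The lower bound of Lemma \ref{kernel} shows that, for any balls $B,B'$, almost everywhere in $B'$,
\begin{equation}\label{bound}
\tilde w_j\int_B\tilde w_j^*\,d\mu\leq C_{B,B'},\qquad\tilde w_j^*\int_B\tilde w_j\,d\nu\leq C_{B,B'}.
\end{equation}
The unmatched mass is $p_j=\varepsilon\int\tilde w_j\,d\nu=\varepsilon\int\tilde w_j^*\,d\mu$. Since $\varepsilon\tilde w_j\leq1$ and $\varepsilon\tilde w_j^*\leq1$, \eqref{bound} gives
$$(p_j-\nu(B^c))^+\,(p_j-\mu(B^c))^+\leq\varepsilon^2C_{B,B}$$
for every ball $B$. Hence $p_j\to0$.

Now fix a ball $B$ and a Borel set $F\subset B$ such that $\nu(B)\geq3/4$, $\mu(F)\geq3/4$, and $\gamma_+\nu\leq C_0$ on $F$. Then $\pi_j(F\times B)\geq\frac12-p_j$. Put $k_j=\alpha_j\tilde k_j$ and $k_j^*=\tilde k_j^*/\alpha_j$, and define $w_j,\lambda_j,\eta_j$ and their starred versions accordingly. This does not change $\pi_j$. We choose $\alpha_j>0$ so that
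$$\omega_j:=\int_Bw_j\,d\nu=\int_Bw_j^*\,d\mu.$$
The subsets of $B$ where $w_j>\sqrt{\omega_j}$ and where $w_j^*>\sqrt{\omega_j}$ have measure at most $\sqrt{\omega_j}$, for $\nu$ and $\mu$ respectively. Remove them and use the upper bound of Lemma \ref{kernel} on the rest. We get
$$\tfrac12-p_j\leq2\sqrt{\omega_j}+C_0\,\omega_j.$$
So $\liminf\omega_j>0$. By \eqref{bound}, $w_j$ and $w_j^*$ are then bounded on every ball, uniformly in $j$. Since $\tilde w_j,\tilde w_j^*\leq jT$, we also have
\begin{equation}\label{alpha}
\alpha_j+\alpha_j^{-1}\leq Cj.
\end{equation}

\medskip
{\bf (iii) The limit has the prescribed marginals.} By monotonicity, $k_j(u,y)\leq w_j(y)/(T-u)$. Along a subsequence, $k_j\to k$ weak* on compact subsets of $[0,T)\times\R^n$, and $w_j\to w$ weak* on balls. The limit $k$ has a version nondecreasing in time. Put
$$\lambda=k\,du\,\nu+\delta_T\otimes\Big(w-\int_0^Tk\,du\Big)\nu,$$
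and define $\lambda^*$ likewise. For bounded Borel $E,F\subset\R^n$, we have $\one_E\lambda_j\to\one_E\lambda$ and $\one_F\lambda_j^*\to\one_F\lambda^*$ weakly.

Let $\pi$ be the endpoint measure of $(\lambda^*,\lambda)$, and suppose that $\gamma\nu$ is bounded on $F$. Split $h(u-s,x,y)$ into a continuous kernel and a kernel supported in $u-s\leq\delta$. The integrals of the first converge. By Lemma \ref{kernel}, those of the second tend to zero with $\delta$, uniformly in $j$ and also for the limit measures. Thus $\pi_j(F\times E)\to\pi(F\times E)$. Using the marginals of $\pi_j$,
$$
\nu(E)-\mu(F^c)\leq\pi(F\times E)\leq\nu(E),\qquad\mu(F)-\nu(E^c)\leq\pi(F\times E)\leq\mu(F).
$$
Let $F$ increase to a set of full measure in the first pair of inequalities, and $E$ in the second. As $\pi\ll\mu\otimes\nu$, we obtain \eqref{system}.

\medskip
{\bf (iv) Convergence of the potentials.} Fix $0<t<T$ and $x\notin{\cal N}_0$. On $\{|y|\leq R\}$, the function $h(u-t,x,y)$ is integrable for $du\,\nu$ and continuous near $u=T$. Hence
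$$G(\one_{\{|y|\leq R\}}\lambda_j)(t,x)\to G(\one_{\{|y|\leq R\}}\lambda)(t,x).$$
The remainder $\eta_j^R=G(\one_{\{|y|>R\}}\lambda_j)$ is a nonnegative solution of $\hbar\partial_t\eta=H\eta$ in $(-1,T)\times\{|x|<R\}$. It satisfies $\int\eta_j^R\,d\lambda_j^*\leq\nu(|y|>R)$, and $\lambda_j^*([0,t/2]\times B)\geq t\omega_j/(2T)$. The parabolic Harnack inequality (Aronson and Serrin \cite{AS}), applied in a fixed cylinder, gives for large $R$ and $j$
$$
\eta_j^R(t,x)\leq C\inf_{[0,t/2]\times B}\eta_j^R\leq C'\,\nu(|y|>R),
$$
with constants independent of $j$ and $R$. Therefore $\eta_j(t,x)\to\eta(t,x):=G\lambda(t,x)<\infty$.

It follows that $\eta$ is nonincreasing in time, first outside ${\cal N}_0$ and then everywhere. Put $g=\lim_{t\uparrow T}\eta(t,\cdot)$. By Lemma \ref{terminal}, $\lambda$ has the form \eqref{form}. Conditions (a) and (b) of Definition \ref{adm} hold.

\medskip
{\bf (v) Deaths occur in the stopping region.} Since $p_j\to0$, we may assume that $\tilde w_j(y)/j\to0$ for $\nu$-a.e.\ $y$. Take such a $y\notin{\cal N}_0$ at which $w_j(y)$ is bounded, and $t>0$ with $\eta(t,y)>g(y)$. Choose $t'\in(t,T)$ with $\eta(t,y)>\eta(t',y)$.

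For large $j$ we have $\tilde k_j(t',y)\leq\tilde w_j(y)/(T-t')\leq j/2$. So the exponential in \eqref{logit} is at least $1$ at time $t'$, and
$$
k_j(t,y)\leq2\,k_j(t',y)\exp\Big(-\frac{j^2}{\alpha_j}\big(\eta_j(t,y)-\eta_j(t',y)\big)\Big).
$$
The right side tends to zero, by \eqref{alpha} and step (iv). Hence $k=0$ almost everywhere on $\{\eta>g\}$, which is condition (c). So $S=-\hbar\log g$ is admissible. Steps (iv) and (v) apply to $\lambda^*$ after reflection.
\end{proof}

\section{Uniqueness of the solution}

We compare two solutions on the level sets of their ratio, in the spirit of the $L^1$ theory of Brezis and Strauss \cite{BS}. Kato's inequality in one direction of time leaves an error term. This term is exactly the quantity controlled by Kato's inequality in the other direction.

\begin{proof}[Proof of uniqueness in Theorem \ref{main}]
Let $(S_i^*,S_i)$, $i=1,2$, be two admissible solutions of \eqref{system}. Enlarge $\cal N$ so that the four potentials are finite on $(0,T)\times{\cal N}^c$.

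\medskip
{\bf (i) Equality in Kato's inequality.} Let $O$ and $D$ be as in Lemma \ref{kato}. At $\lambda_2$-almost every point of $O$ we have $g_2=\eta_2>\eta_1\geq g_1$. At $\lambda_1$-almost every point where $g_2>g_1$ we have $\eta_2\geq g_2>g_1=\eta_1$. Both processes die with law $\nu$, so
\begin{equation}\label{levels}
\int_O\eta_2^*\,d\lambda_2\leq\nu(g_2>g_1)\leq\int_O\eta_1^*\,d\lambda_1.
\end{equation}
Consider the numbers
$$
d=\int(\eta_2-\eta_1)^+\,d\lambda_2^*,\qquad d^*=\int(\eta_1^*-\eta_2^*)^+\,d\lambda_1,
$$
which are at most $1$ by \eqref{system}. Almost everywhere for $\lambda_2^*$ we have $x\notin\cal N$ and $\eta_2<\infty$, hence $D\geq0$. Integrate the definition of $D$ against $\lambda_2^*$. By Fubini's theorem and \eqref{levels},
$$
d+\int D\,d\lambda_2^*=\int_O\eta_2^*\,d\lambda_2-\int_O\eta_2^*\,d\lambda_1\leq\int_O(\eta_1^*-\eta_2^*)\,d\lambda_1\leq d^*.
$$
All terms are finite, because $D\geq0$ and $\int\eta_2^*\,d\lambda_2=1$. Reversing time and exchanging the indices turns the inequality $d\leq d^*$ into $d^*\leq d$. So $D=0$ almost everywhere for $\lambda_2^*$.

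By the reflection of \eqref{late}, $\lambda_2^*$ charges $[0,u)\times\R^n$ for each $u\in(0,T)$. Part 2) of Lemma \ref{kato} and the positivity of $h$ give $D(u,\cdot)=0$ almost everywhere.

\medskip
{\bf (ii) The ratio $r=\eta_2/\eta_1$ depends only on time.} Let ${\bf W}=\int W_{0,x}\,dx$, a $\sigma$-finite measure invariant under time reversal. Under $\bf W$, the process $r(t,X_t)$ is a positive continuous semimartingale on compact subintervals of $(0,T)$.

For $a>0$, the pair $(\lambda_1^*/a,a\lambda_1)$ is again a solution, and step (i) applies to it. So the local time at $0$ of $e_t\,\eta_1\,(r-a)$ vanishes. By Tanaka's formula and the product rule, this local time is $\int e_t\eta_1\,d\ell_t^a$, where $\ell^a$ is the local time of $r(t,X_t)$ at $a$. Thus $\ell^a=0$ for all rational $a>0$. Local times are right-continuous in the level, so the occupation formula shows that $r(t,X_t)$ has zero quadratic variation (Revuz and Yor \cite[Chapter VI]{RY}).

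Put $f=r/(1+r)$. Take $\varphi\in C_c^\infty((0,T)\times\R^n)$ and let $\Psi_t=(f\nabla\varphi)(t,X_t)$. Since $f(t,X_t)$ has zero quadratic variation, along fine partitions of $I$ we have
$$
\sum_i\Psi_{t_{i+1}}\cdot(X_{t_{i+1}}-X_{t_i})-\sum_i\Psi_{t_i}\cdot(X_{t_{i+1}}-X_{t_i})\longrightarrow\hbar\int_0^T(f\Delta\varphi)(t,X_t)\,dt
$$
locally in measure. As in F\"ollmer, Protter and Shiryaev \cite{FPS}, the two sums converge to a backward and a forward It\^o integral. The forward one has mean zero under each $W_{0,x}$. Its $L^2(W_{0,x})$ norm has Gaussian decay in $x$, since $f\nabla\varphi$ is bounded with compact support. So it is $\bf W$-integrable with integral zero, and by reversibility so is the backward one. Therefore
$$\iint f\,\Delta\varphi\,dx\,dt=0.$$
For almost every $t$, the bounded function $f(t,\cdot)$ is weakly harmonic, hence almost everywhere constant. So $r(t,x)=r(t)$ almost everywhere. By continuity along paths, $r(t)$ has a continuous positive version on $(0,T)$. Then \eqref{exc} gives $\eta_2=r(t)\,\eta_1$ everywhere in $(0,T)\times\R^n$.

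\medskip
{\bf (iii) The ratio is constant.} Let $t_1$ be the infimum of the times in the support of $k_1\,du\,m$, with $t_1=T$ if this measure is zero. If $0<t<t'<t_1$, then
$$\eta_1(t,\cdot)=K_{t'-t}[\eta_1(t',\cdot)],\qquad\eta_2(t,\cdot)\geq K_{t'-t}[\eta_2(t',\cdot)],$$
so $r(t)\geq r(t')$. If $t_1<t<t'<T$, conditions (a) and (c) provide a point $y$ with $0<\eta_1(t,y)=\eta_1(t',y)<\infty$. Since $\eta_2(t,y)\geq\eta_2(t',y)$, again $r(t)\geq r(t')$.

So $r$ is nonincreasing on $(0,T)$. Exchanging the indices, it is also nondecreasing. Hence $\eta_2=r\eta_1$ for a constant $r$, which gives $g_2=rg_1$ and $\lambda_2=r\lambda_1$. In the same way $g_2^*=r^*g_1^*$ and $\lambda_2^*=r^*\lambda_1^*$. Both measures \eqref{P} have mass one, so $rr^*=1$.
\end{proof}

\section{The classical limit}

For a fixed time interval, Schr\"odinger's problem tends to optimal transport as $\hbar\to0$ \cite{Mik,Leo}. In our setting each pair of points also chooses its duration. Put
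$$
{\cal A}(\theta,x,y)=\inf_{\substack{z(0)=x\\ z(\theta)=y}}\int_0^\theta\Big(\tfrac12|\dot z|^2+V(z)\Big)ds,\qquad
c(x,y)=\inf_{0<\theta\leq T}{\cal A}(\theta,x,y).
$$
The function $\cal A$ is continuous, and ${\cal A}=|x-y|^2/2\theta+O(\theta)$ locally uniformly in $(x,y)$. It follows that $c$ is continuous. It is bounded below because $V$ is.

\begin{teo}\label{limit}
Let $\mu,\nu$ be probability measures charging no polar set, and let $\pi_\hbar$ be the law of $(Z_{\zeta^*},Z_\zeta)$ for the process of Theorem \ref{main}. Every weak limit point $\pi$ of $\pi_\hbar$ as $\hbar\to0$ has $c$-cyclically monotone support. If some coupling of $\mu$ and $\nu$ has finite cost, then $\pi$ minimizes $\int c\,d\pi$ among all couplings.
\end{teo}

For instance, let $V=1/2$, and suppose that $|x-y|\leq T$ for $x$ and $y$ in the supports of $\mu$ and $\nu$. Then $c(x,y)=|x-y|$ there, and the limit solves the Kantorovich form of Monge's original problem.

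The proof follows the cyclical argument of Bernton, Ghosal and Nutz \cite{BGN}. Their product formula for the density is not available here, and two one-sided estimates take its place.

\begin{proof}
{\bf (i) Estimates for the kernel.} Apply Schilder's theorem and Varadhan's lemma (Dembo and Zeitouni \cite{DZ}) to the Feynman--Kac formula for the Brownian bridge. They give
\begin{equation}\label{schilder}
\hbar\log h(\theta,x,y)\to-{\cal A}(\theta,x,y)
\end{equation}
uniformly on compact subsets of $(0,T]\times\R^{2n}$. Let $\theta\leq\theta_0\leq T/2$ and $\hbar\leq1$, and let $x,y$ stay in a bounded set. A straight path of duration $2\theta_0$ shows that $|x-y|^2/4\theta_0\geq c(x,y)-C\theta_0$. The Gaussian bound then gives
$$
h(\theta,x,y)\leq(2\pi\hbar\theta)^{-n/2}\,e^{-|x-y|^2/4\theta}\,e^{-(c(x,y)-C'\theta_0)/\hbar}.
$$
Use this for $\theta\leq\theta_0$ and \eqref{schilder} for $\theta\geq\theta_0$. For each $\epsilon>0$ and all small $\hbar$ we obtain, on bounded sets,
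\begin{equation}\label{gplus}
\gamma_+\leq e^{-(c-\epsilon)/\hbar}\,\Gamma,\qquad\Gamma(x,y)=1+\int_0^T\theta^{-n/2}e^{-|x-y|^2/4\theta}\,d\theta.
\end{equation}
By (P1), $\Gamma\nu$ is finite $\mu$-almost everywhere.

In the next two steps $B$ and $B'$ are sufficiently small open balls centered at $x$ and $y$. We write $a^*(B)=\lambda^*(I\times B)$ and $a(B')=\lambda(I\times B')$. Since $\eta^*>0$ for $t>0$ and $\eta>0$ for $t<T$, \eqref{system} shows that $\lambda$ and $\lambda^*$ have the form required in Lemma \ref{kernel}.

\medskip
{\bf (ii) An upper bound for every pair $(x,y)$.} Choose $\theta\leq T$, $\delta<\theta/2$ and the balls so that ${\cal A}\leq c(x,y)+\epsilon$ on $[\theta-2\delta,\theta]\times B\times B'$. Since $\eta$ is nonincreasing in time, \eqref{late} and its reflection give
$$
1\geq\int_{[0,\delta]\times B}\eta(s+T-\theta,\cdot)\,d\lambda^*\geq\frac{\delta^2}{T^2}\,a^*(B)\,a(B')\inf_{[\theta-2\delta,\theta]\times B\times B'}h.
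$$
By \eqref{schilder},
\begin{equation}\label{upper}
\limsup_{\hbar\to0}\,\hbar\log\big(a^*(B)\,a(B')\big)\leq c(x,y)+\epsilon.
\end{equation}

\medskip
{\bf (iii) A lower bound on the support of $\pi$.} Let $(x,y)$ be in this support, and take the balls so that $c\geq c(x,y)-\epsilon$ on $B\times B'$. The masses $a^*(B)$ and $a(B')$ are positive, hence finite by step (ii). Along the sequence defining $\pi$, eventually $\pi_\hbar(B\times B')\geq4p$ for some $p>0$.

Choose $C_0$ with $\mu(\Gamma\nu>C_0)\leq p$. Remove from $B$ the points where $\Gamma\nu>C_0$ or $w^*>a^*(B)/p$, and from $B'$ those where $w>a(B')/p$. This removes at most $3p$ of the mass. By Lemma \ref{kernel} and \eqref{gplus},
$$p\leq C_0\,p^{-2}\,a^*(B)\,a(B')\,e^{-(c(x,y)-2\epsilon)/\hbar}.$$
So, along the sequence,
\begin{equation}\label{lower}
\liminf\,\hbar\log\big(a^*(B)\,a(B')\big)\geq c(x,y)-2\epsilon.
\end{equation}

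\medskip
{\bf (iv) Conclusion.} Take $(x_i,y_i)$, $1\leq i\leq r$, in the support of $\pi$, with indices modulo $r$, and small balls $B_i,B_i'$ around these points. The products $\prod_ia^*(B_i)a(B_i')$ and $\prod_ia^*(B_i)a(B_{i+1}')$ are equal. Apply \eqref{lower} to the first and \eqref{upper} to the second, and let $\epsilon\to0$. We get
$$\sum_ic(x_i,y_i)\leq\sum_ic(x_i,y_{i+1}).$$
For a real continuous cost bounded below, a cyclically monotone coupling is optimal as soon as the optimal cost is finite (Villani \cite[Theorem 5.10]{Vil}).
\end{proof}

\section{Examples}

In this section $n=1$, $V=0$ and $\hbar=1$.

\subsection{Two point masses}

Let $\mu=\delta_{x_0}$ and $\nu=\delta_{y_0}$, and consider
$$\lambda(du,dy)=\sqrt{\frac2{\pi(T-u)}}\,du\,\delta_{y_0}(dy).$$
The arcsine integral gives $\eta(t,y_0)=1$ for all $t<T$. By the strong Markov property, $\eta(t,x)$ is the probability that Brownian motion started at $(t,x)$ reaches $y_0$ before time $T$. So the cost equal to $0$ at $y_0$ and to $+\infty$ elsewhere is admissible. The backward cost is built in the same way at $x_0$, and one constant normalizes the total mass.

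By Theorem \ref{main}, this is the only solution. The pair $(\zeta^*,\zeta)$ has a density proportional to
$$
\frac{1}{\sqrt{s\,(u-s)\,(T-u)}}\exp\Big(-\frac{(x_0-y_0)^2}{2(u-s)}\Big),\qquad0<s<u<T,
$$
and between these times $Z$ is a Brownian bridge from $x_0$ to $y_0$. When $x_0=y_0$, the three lengths $\zeta^*$, $\zeta-\zeta^*$ and $T-\zeta$, divided by $T$, have the Dirichlet law with parameters $(\frac12,\frac12,\frac12)$.

\subsection{Why births and deaths are needed}

Take the costs $S(x)=|x|$ and $S^*(x)=\log(1+|x|)$ of \cite[Section 7]{COZ}. They are admissible by Proposition \ref{lip}. As shown in \cite{COZ}, for $0<t<T$ both stopping regions reduce to the line $\{x=0\}$, on which $\eta=\eta^*=1$.

For $x>0$, the function $\eta-1$ is the heat flow of the odd extension of $g-1$, and similarly for $\eta^*$. Computing the jumps of the derivatives at $x=0$, we find $m=\delta_0$ and
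$$
k(t)=E\big[e^{-|B_{T-t}|}\big],\qquad k^*(t)=E\big[(1+|B_t|)^{-2}\big].
$$
The product $\rho=\eta\eta^*$ satisfies
$$
\partial_t\rho-\partial_x(\rho\,\partial_xU)-\tfrac12\partial_x^2\rho=\big(k^*(t)-k(t)\big)\,\delta_0.
$$
The function $k^*-k$ is strictly decreasing, so it vanishes at one time at most.

The relation of Nelson \cite{Nel} between the two drifts, $\partial_xU^*=-\partial_xU-\partial_x\log\rho$, forces the density to be of the form $C(t)\,\eta\eta^*$. By the last display, no such density solves the Fokker--Planck equation without a source. The process \eqref{P} supplies this source: it is born at the origin at rate $k^*(t)$ and dies there at rate $k(t)$.

\end{document}
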